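# Prediction in circular dynamic regression with many lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares in dynamic linear regression with $p$ lags, $n$ observations and a Gaussian white input, the lags being taken circularly. The partial autocorrelations of the design are independent beta variables up to a total variation error $Cpe^{-\kappa n/p}$, and this description breaks down when $p$ is a large multiple of $n/\ln n$. For a periodic input, a system of order $p$ and $p\le n/256$, the excess risk of predicting the response to a fresh input is $\frac{\sigma^2}{2}(e^{2p/n}-1)$, with relative error $O(n^{-1}+e^{-\kappa n/p})$. We also find the risk of weighted least squares, including a version for non-periodic inputs and infinitely many coefficients with $\sum k\beta_k^2$ bounded. In the periodic experiment the risk is asymptotically no larger than under independent sampling at any ratio $p/n<1$, and it grows only logarithmically as the ratio approaches one.

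## 1. Introduction

Let the output of a linear system be given by
$$y(t)=\sum_{k=1}^\infty\beta_ku(t-k)+\epsilon(t),\qquad t=1,\dots,n,\tag{1}$$
where $u$ is a white input, the errors have variance $\sigma^2$, and $\beta\in\ell_2$ is unknown. The data are $u(t),y(t)$, $t=1,\dots,n$. To fit $p$ lags one needs values for the inputs with $t\le0$. Goldenshluger and Tsybakov [7] use zeros. We use $u(t+n)$, which is the true value when the input is periodic.

The design matrix $X$ then consists of $p$ columns of a circulant, and
$$X'X=T_p=(r_{|i-j|})_{i,j=1}^p,\qquad r_k=\sum_{t=1}^nu(t)u(t+k),\tag{2}$$
with time indices reduced modulo $n$ to $\{1,\dots,n\}$. Given weights $\lambda_k\in[0,1]$, with $\lambda_k=0$ for $k>p$, put
$$\tilde\beta=T_p^{-1}X'y,\qquad \hat\beta_k=\lambda_k\tilde\beta_k\ \ (k\le p),\qquad\hat\beta_k=0\ \ (k>p).\tag{3}$$
Unit weights give ordinary least squares (OLS), and the method of [7] uses the Pinsker weights. We apply $\hat\beta$ to a fresh white input. The mean squared prediction error then exceeds $\sigma^2$ by
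$$\mathcal R=E\|\hat\beta-\beta\|_2^2 .$$

If the rows of $X$ were independent and Gaussian, the Wishart distribution would give the variance term of OLS exactly, as $\sigma^2p/(n-p-1)$; see Breiman and Freedman [4]. In [7] the dependence between the rows of a dynamic regression is shown to cost nothing to first order, provided that $p\sqrt{\ln n/n}\to0$. The natural question is what replaces the Wishart distribution, and the formula of [4], when many lags are fitted.

We answer this question for the design (2). The Wishart distribution is replaced by a product of beta laws, and $p/(n-p-1)$ by $(e^{2p/n}-1)/2$. Apart from a term of order $1/n$, the errors are exponentially small in $n/p$. In the proportional limit the formula is therefore correct to every order in $p/n$.

Two lines of earlier work are relevant. The first concerns serial correlation; see [1, Chapter 6]. Koopmans [10] proposed to replace the Fourier frequencies by a continuum, and Rubin [15] identified the resulting beta law for the first coefficient. The beta laws that appear below were proposed as approximations for higher partial correlations by Jenkins [8] and Daniels [5]. The latter obtained relative error $O(n^{-3/2})$ for a fixed number of lags. We derive these laws from the theorem of Killip and Nenciu [9] on Jacobi ensembles. The passage from such ensembles to Dirichlet random measures at high temperature is also known [13]. What is new here is the exponential accuracy in growing dimension, the order of its range of validity, and the risk formulas.

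The second line concerns lagged designs with growing $p$. Djehiche, Mazhar and Rojas [6] bound the error of non-circular least squares when $n\ge Cp\ln p$. As in [7], the argument rests on the closeness of $X'X/n$ to the identity in operator norm. Onatski and Kargin [14] show that this closeness fails whenever $p/n$ has a positive limit, since the smallest eigenvalue tends to zero. In that regime a limiting spectral distribution exists and is described by its moments [3]. We know of no earlier explicit expression for the risk there.

All our results concern Gaussian inputs and the circular matrix (2). We do not treat non-circular least squares, or prediction along the observed input path.

## 2. Main results

Below, $C$, $\kappa$ and $c_1$ denote positive absolute constants, not always the same.

**Assumption 1.** The inputs $u(1),\dots,u(n)$ are independent $\mathcal N(0,1)$ variables.

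**Assumption 2.** The errors are i.i.d., independent of the input, and have mean zero and variance $\sigma^2$.

For $p\le n$ the matrix $T_p$ is almost surely positive definite. For $k<p$, let $A_k(z)=\sum_{i=0}^ka_{k,i}z^i$ minimize $a'T_{k+1}a$ subject to $a_0=1$, and let $h_k$ be the minimum. The partial autocorrelations $\alpha_k$ are defined by the Levinson recursion
$$A_k(z)=A_{k-1}(z)-\alpha_kz^kA_{k-1}(1/z),\qquad h_k=h_{k-1}(1-\alpha_k^2),\qquad h_0=r_0.\tag{4}$$
The correspondence between $T_p$ and $(r_0,\alpha_1,\dots,\alpha_{p-1})$ is a homeomorphism.

Let $\Pi_{n,p}$ be the law under which these $p$ variables are independent, $r_0\sim\chi^2_n$, and $\alpha_k$ has density on $(-1,1)$ proportional to
$$(1-x^2)^{(n-1)/2}\quad(k\text{ odd}),\qquad(1-x)(1-x^2)^{n/2-1}\quad(k\text{ even}).\tag{5}$$
Denote by $d_{n,p}$ the total variation distance between their true law and $\Pi_{n,p}$.

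**Theorem 1.** *Let Assumption 1 hold and $2\le p\le n$. Then*
$$1-n^{-1}e^{Cn/p}\le d_{n,p}\le Cp\,e^{-\kappa n/p}.$$

Thus $d_{n,p}\le Cn^{-4}$ for $p\le c_1n/\ln n$, whereas $d_{n,p}\to1$ if $p$ exceeds a sufficiently large multiple of $n/\ln n$. The risk, however, is described by $\Pi_{n,p}$ well beyond this range. Put
$$V_k=e^{p/n}\,I_0\Big(\frac{2\sqrt{k(p-k)}}{n}\Big),\qquad I_0(2x)=\sum_{j\ge0}\frac{x^{2j}}{(j!)^2},$$
so that $I_0$ is the modified Bessel function.

**Theorem 2.** *Let Assumption 1 hold and $2\le p\le n/256$. Then*
$$\frac1p\sum_{k=1}^p\big|nE(T_p^{-1})_{kk}-V_k\big|\le C\big(n^{-1}+e^{-\kappa n/p}\big),\tag{6}$$
$$E\operatorname{tr}T_p^{-1}=\frac{e^{2p/n}-1}{2}\Big(1+O\big(n^{-1}+e^{-\kappa n/p}\big)\Big).\tag{7}$$
*If in addition $p\le c_1n/\ln n$, every term of the sum in (6) is at most $C/n$.*

As an application, consider the *periodic experiment*: Assumptions 1 and 2 hold, $u(t+n)=u(t)$, and $\beta_k=0$ for $k>p$. Each row of $X$ is $\mathcal N(0,\mathrm{Id})$, exactly as under independent Gaussian sampling. The estimator $\tilde\beta$ is conditionally unbiased, so
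$$\mathcal R=\sum_k(1-\lambda_k)^2\beta_k^2+\sigma^2\sum_{k\le p}\lambda_k^2E(T_p^{-1})_{kk}.\tag{8}$$
Hence (6) gives the risk of every weighted predictor. Under independent Gaussian sampling all coefficients have the same variance. Here the profile $V_k$ is largest at the middle lags.

The risk of OLS is $\sigma^2E\operatorname{tr}T_p^{-1}$. For Gaussian errors this is the minimax risk over $\mathbb R^p$, as one sees by letting the variance of a Gaussian prior tend to infinity. For any design with i.i.d. rows and nonsingular covariance, that minimax risk is at least $\sigma^2p/(n-p+1)$ [12]. Now
$$\frac{c}{1-c}-\frac{e^{2c}-1}{2}\ge\frac{c^3}{3},\qquad 0<c<1 .$$
Thus, if $p/n\to c$ with $c>0$ small, one periodic record is strictly better than $n$ independent observations from any such design.

The next theorem covers all ratios. Its second part also shows that (7) cannot be exact for all $p/n<1$.

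**Theorem 3.** *Let Assumption 1 hold and $n\to\infty$.*

(i) *If $p/n\to c\in(0,1)$, then $\limsup E\operatorname{tr}T_p^{-1}\le c/(1-c)$.*

(ii) *If $p/n\to1$ and $n-p\to\infty$, then $E\operatorname{tr}T_p^{-1}=(1+o(1))\ln\dfrac{n}{n-p}$.*

## 3. Non-periodic data

### 3.1. Infinitely many parameters

The estimator (3) can be computed whether or not the input is periodic. For a non-periodic input the wrapped values are wrong, but their effect is negligible if $\beta$ decays.

**Theorem 4.** *Let $u(t)$, $t\in\mathbb Z$, be independent $\mathcal N(0,1)$ variables, let Assumption 2 hold, and let $p/n\to c\in(0,1/256)$. Then, for fixed $L$ and $\sigma$,*
$$\Big|\mathcal R-\sum_{k\ge1}(1-\lambda_k)^2\beta_k^2-\frac{\sigma^2}{n}\sum_{k\le p}\lambda_k^2V_k\Big|\le C\sigma^2e^{-\kappa/c}+o(1),$$
*uniformly over the weights and over all $\beta$ with $\sum_kk\beta_k^2\le L^2$.*

Every ellipsoid admitted in Theorem 3 of [7] is contained in such a class.

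### 3.2. Autoregressive fitting

The polynomial $A_k$ is the circular Yule–Walker autoregression of order $k$ fitted to $u$. Its residual variance is $h_k/n$. Its prediction error on an independent realization is $\sum_ia_{k,i}^2$.

**Corollary 1.** *Let Assumption 1 hold and $1\le k\le c_1n/\ln n$. Then*
$$E\,h_k/n=e^{-k/n}+O(1/n),\qquad E\sum_ia_{k,i}^2=e^{k/n}+O(1/n).$$

The ratio of the two means is $e^{2k/n}+O(1/n)$. For circular fits to Gaussian white noise, Akaike's penalty $2k/n$ therefore needs no correction of higher order in $k/n$ in this range.

## 4. Proofs

### 4.1. Proof of Theorem 1

**1. Two random measures.** Let $s$ be a finite measure on $[0,\pi]$. Put $\mu_s=\sum_iw_i\delta_{\theta_i}$, where $(\theta_i,w_i)$ is a Poisson process with intensity $s\otimes\ell$ and $\ell(dw)=(2w)^{-1}e^{-w/2}dw$. Then $\mu_s(B)\sim\chi^2_{s(B)}$, independently over disjoint sets. Write
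$$\phi(\omega)=(\cos k\omega)_{0\le k<p},\qquad r(\mu)=\int\phi\,d\mu.$$
The joint cumulants of $r(\mu_s)$ are
$$\operatorname{cum}(r_{j_1},\dots,r_{j_m})=2^{m-1}(m-1)!\int\prod_i\cos(j_i\omega)\,s(d\omega).\tag{9}$$

Let $\omega_x=2\pi x/n$, $x\in\mathbb Z_n$, and $P_x=n^{-1}|\sum_tu(t)e^{it\omega_x}|^2$. Then $r_k=\sum_xP_x\cos k\omega_x$. Apart from the relation $P_x=P_{-x}$, the $P_x$ are independent. They are standard exponential, except that $P_x\sim\chi_1^2$ when $x=-x$.

Hence the vector $(r_k)_{k<p}$ in (2) has the law of $r(\mu_{s_0})$, where $s_0$ is the counting measure of the $\omega_x$ folded onto $[0,\pi]$. We compare $s_0$ with $s_1=n\,d\omega/\pi$, and write $E_0,E_1$ for the two expectations. Observe that
$$\int g\,ds_0=\int g\,ds_1\quad\text{for every cosine polynomial $g$ of degree less than $n$.}\tag{10}$$

**Lemma 1.** *For $\mu_{s_1}$, the law of $(r_0,\alpha_1,\dots,\alpha_{p-1})$ is exactly $\Pi_{n,p}$.*

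*Proof.* We use the following result [9, Section 5, with $a=b=-1/2$]. Let $\theta_1,\dots,\theta_N\in[0,\pi]$ have density proportional to $D^\gamma$, where $D=\prod_{i<j}|2\cos\theta_i-2\cos\theta_j|$. Attach to these points Dirichlet$(\gamma/2,\dots,\gamma/2)$ weights, independent of the points. Then the partial autocorrelations $\alpha_k$, $k<2N$, of this measure are independent. Their densities are proportional to $(1-x)^{a-1}(1+x)^{b-1}$, where
$$a=b=\tfrac{2N-k-1}{4}\gamma+\tfrac12\quad(k\text{ odd}),\qquad a=\tfrac{2N-k-2}{4}\gamma+1,\quad b=\tfrac{2N-k}{4}\gamma\quad(k\text{ even}).$$

Take $\gamma=n/N$ and let $N\to\infty$. These laws tend to (5). Multiplication of the measure by an independent $\chi^2_n$ variable does not change the $\alpha_k$. Given the points, the product is distributed as $\mu_s$ with $s=\gamma\sum_i\delta_{\theta_i}$.

It remains to show that $s\to s_1$ weakly in probability, since the Laplace transforms of $\mu_s$ then converge. We have $D=|\det(1,2\cos\theta_i,\dots,2\cos(N-1)\theta_i)|$, so $D^\gamma\le(4N)^{n/2}$ by Hadamard's inequality. For independent uniform points $E\ln D=0$, and hence $ED^\gamma\ge1$. The density of our points with respect to independent uniform points is thus at most $(4N)^{n/2}$. The convergence now follows from Hoeffding's inequality. □

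**2. A sampling inequality.** Divide $[0,\pi]$ into $8p$ equal arcs $\Delta_b$. If $n\ge32p$, then
$$s_i(\Delta_b)\ge n/(16p),\qquad i=0,1.\tag{11}$$

**Lemma 2.** *Let $\theta_b\in\Delta_b$ and $f(\omega)=\sum_{|j|<p}f_je^{ij\omega}$ with real $f_j$. Then $\sum_b|f(\theta_b)|^2\ge2p\sum_jf_j^2$.*

*Proof.* Use the norm of $L_2([0,\pi],d\omega/\pi)$, so that $\|f\|^2=\sum f_j^2$. Let $\bar f=f(\theta_b)$ on $\Delta_b$. By the Cauchy–Schwarz inequality on each arc, $\|f-\bar f\|\le\frac{\pi}{8p}\|f'\|\le\|f\|/2$. Hence $\|\bar f\|^2\ge\|f\|^2/4$. □

Suppose that a set of points $\theta_i$ has $M$ elements in each arc. For a cosine polynomial $f$ of degree less than $p$, Lemma 2 gives $f(\omega)^2\le2p\|f\|^2\le M^{-1}\sum_if(\theta_i)^2$. By duality, for each $\omega$ there are numbers $v_i$ with
$$\phi(\omega)=\sum_iv_i\phi(\theta_i),\qquad\sum_iv_i^2\le1/M.\tag{12}$$

**3. Smoothing.** For the upper bound we may assume that $n/p$ exceeds a large constant. We extract a smooth component of $\mu_s$, a device familiar from limit theorems in total variation [2].

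Let $\rho$ be the density on $[1,2]$ proportional to $(w-1)^2(2-w)^2$. Its Fisher information $J$ is finite, and $\ell(dw)\ge c_\rho\rho(w)dw$ for some $c_\rho\in(0,1)$. Set
$$M=\lceil16J\rceil,\qquad m=\lfloor c_\rho n/(64Mp)\rfloor.$$

Let $s\in\{s_0,s_1\}$. The measure $\mu_{s/2}$ is the sum of two independent parts. One of them has atoms at Poisson points of intensity $c_\rho s/2$, with i.i.d. weights of density $\rho$. By (11) and the Poisson tail bound, every arc contains at least $mM$ of these points, except on an event of probability at most $8pe^{-\kappa n/p}$. Condition on locations outside this event, and form $m$ disjoint groups, each having $M$ points in every arc.

Let $Z=\sum w_i\phi(\theta_i)$ be the contribution of one group. For bounded smooth $g$, integration by parts and (12) give
$$\big|\partial_{\phi(\omega)}Eg(z+Z)\big|=\Big|Eg(z+Z)\sum_iv_i\frac{\rho'(w_i)}{\rho(w_i)}\Big|\le\|g\|_\infty\sqrt{J/M}\le\tfrac14\|g\|_\infty .$$
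Take $g\in C_c^\infty(\mathbb R^p)$ with $|g|\le1$, and let $\psi(z)$ be the conditional mean of $g(z+r(\mu_{s/2}))$. Letting each group absorb one derivative, we obtain
$$\|\partial^m_{\phi(\omega)}\psi\|_\infty\le4^{-m}\quad\text{for all }\omega.\tag{13}$$

**4. Interpolation.** Put $s_\tau=(1-\tau)s_0+\tau s_1$ and $G_\tau(z)=E\psi(z+r(\mu_{s_\tau/2}))$. The logarithm of the characteristic function of $r(\mu_{s_\tau/2})$ is affine in $\tau$. Therefore
$$\frac{d}{d\tau}G_\tau(0)=\frac12\iint\big[G_\tau(w\phi(\omega))-G_\tau(0)\big]\,\ell(dw)\,(s_1-s_0)(d\omega).$$
Expand the bracket in powers of $w$ up to order $m-1$. The coefficients are cosine polynomials in $\omega$ of degree less than $mp\le n$, so they contribute nothing by (10). By (13) the remainder is at most $4^{-m}w^m/m!$. Since $\int w^m\ell(dw)=2^{m-1}(m-1)!$, we get $|G_1(0)-G_0(0)|\le n2^{-m}$.

With $s=s_0$ this compares $\mu_{s_0}$ with $\mu_{(s_0+s_1)/2}$. With $s=s_1$ it compares $\mu_{(s_0+s_1)/2}$ with $\mu_{s_1}$. By Lemma 1,
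$$d_{n,p}\le C\big(n2^{-m}+pe^{-\kappa n/p}\big),$$
which is the upper bound after decreasing $\kappa$.

**5. The lower bound.** We construct a test. Now let $m=\lceil2n/p\rceil\le3n/p$, and put
$$F(\omega)=\frac1n\sum_{|j|<p}\Big(1-\frac{|j|}p\Big)r_{|j|}e^{ij\omega},\qquad Y=\frac1{2\pi}\int_{-\pi}^\pi F(\omega)^m\cos n\omega\,d\omega .$$
Thus $Y=n^{-m}\sum\prod_i(1-|j_i|/p)r_{|j_i|}$, the sum being over $j_1+\dots+j_m=n$.

For $s_1$, the integral in (9) equals $n$ times the probability that $\sum\pm j_i=0$ with random signs. For $s_0$ the same holds with congruence modulo $n$. So all cumulants are nonnegative, and are at least as large for $s_0$ as for $s_1$. Keeping only the cumulant of order $m$, we find
$$E_0Y-E_1Y\ge(m-1)!\,(p/n)^m\,n\,P(\xi_1+\dots+\xi_m=n),$$
where the $\xi_i$ are i.i.d. with $P(\xi_i=j)=(1-|j|/p)/p$. Their sum is symmetric and unimodal, and $P(\xi_i\ge p/2)\ge1/9$. The last probability in the display is therefore at least $9^{-m}/(mp)$. Consequently $E_0Y-E_1Y\ge e^{-Cm}$.

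Next, $F(\omega)=n^{-1}\int K(\omega,\theta)\mu(d\theta)$, where $K$ is the symmetrized Fejér kernel. It satisfies $0\le K\le p$, has mean one in $\omega$, and $\int K\,ds_i=n$. The $j$th cumulant of $F(\omega)$ is thus at most $(j-1)!(2p/n)^{j-1}$, the cumulant of a gamma variable with mean one. Hence $E_iF(\omega)^j\le13^j$ for $j\le2m$.

Adding an atom $w\delta_\theta$ changes $Y$ by at most
$$\frac{mw}{n}\int K(\omega,\theta)\Big(F(\omega)+\frac{wp}n\Big)^{m-1}\frac{d\omega}{2\pi}.$$
The Poincaré inequality for Poisson processes [11, Theorem 18.7] bounds the variance by the integral of the mean squared change against the intensity. Since $w^2\ell(dw)$ is twice the $\chi_4^2$ law,
$$\operatorname{Var}_iY\le\frac{m^2}{n}\int w^2\Big(13+\frac{wp}n\Big)^{2m-2}\ell(dw)\le\frac{2m^2\,25^{2m}}{n}.$$
Chebyshev's inequality gives $1-d_{n,p}\le e^{Cm}/n$. □

### 4.2. Proof of Theorem 2 and Corollary 1

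Write $T=T_p$.

**1. Negative moments.**

**Lemma 3.** *If $1\le q\le n/(128p)$, then $E_i\operatorname{tr}T^{-q}\le32p(2p)^{-q}$ for $i=0,1$.*

*Proof.* Let $(\theta_b,w_b)$ be the Poisson point of largest weight in $\Delta_b$. For $t\le1$ we have $\ell((t,\infty))\ge\frac14\ln(1/t)$. By (11), $P(w_b\le t)\le t^{n/(64p)}$, whence $Ew_b^{-q}\le2$.

Fix $t>0$. Consider the real polynomials $f$ of degree less than $p$ that vanish at $e^{i\theta_b}$ whenever $w_b\le t$. Each such $b$ imposes at most two linear conditions. On this subspace $f'Tf\ge2pt\|f\|_2^2$ by Lemma 2. Hence at most $2\#\{b:w_b\le t\}$ eigenvalues of $T$ lie below $2pt$. Integration in $t$ gives $\operatorname{tr}T^{-q}\le2\sum_b(2pw_b)^{-q}$. □

**2. Comparison of the two means.** Put $S=T/n$, $W=\mathrm{Id}-S$ and $m=\lfloor n/(8p)\rfloor$. By (9) and (10), $E_0W^j=E_1W^j$ for $j\le2m$.

Under $E_0$ we have $T=\sum_\omega w_\omega B_\omega$. Here $\omega$ runs over the atoms of $s_0$, the $w_\omega\sim\chi^2_{s_0\{\omega\}}$ are independent, and $B_\omega=(\cos(i-j)\omega)_{i,j\le p}$. Moreover $0\preceq B_\omega\preceq p\,\mathrm{Id}$ and $\int B_\omega\,ds_0=n\,\mathrm{Id}$.

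For independent symmetric matrices, $E\operatorname{tr}\exp\sum Y_j\le\operatorname{tr}\exp\sum\ln Ee^{Y_j}$ [16, Lemma 3.4]. Since $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le1/4$, it follows that
$$E_0\operatorname{tr}e^{\pm\theta W}\le p\,e^{2\theta^2p/n},\qquad0<\theta\le n/(4p).$$
Take $\theta^2=mn/(2p)$ and use $x^{2m}\le(2m/(e\theta))^{2m}(e^{\theta x}+e^{-\theta x})$. This gives $E_i\operatorname{tr}W^{2m}\le2pe^{-m}$ for both $i$.

Now $S^{-1}=\sum_{j<m}W^j+W^mS^{-1}$. By the Cauchy–Schwarz inequality and Lemma 3 with $q=2$, the mean trace norm of the last term is at most $4ne^{-m/2}$. Therefore
$$\frac1p\sum_k\big|E_0(S^{-1})_{kk}-E_1(S^{-1})_{kk}\big|\le8\,\frac np\,e^{-m/2}\le Ce^{-\kappa n/p}.\tag{14}$$

**3. Second moments of the coefficients.**

**Lemma 4.** *Let the $\alpha_k$ in (4) be independent, with $|E\alpha_k|\le2/n$ and $|E\alpha_k^2-1/n|\le2/n^2$. Then, for $1\le i\le k<p\le n/256$,*
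$$Ea_{k,i}^2=b_k(i)+O(n^{-2}),\qquad b_k(i)=\sum_{l\ge1}\binom{i-1}{\lceil l/2\rceil-1}\binom{k-i}{\lfloor l/2\rfloor}n^{-l}.$$

*Proof.* Put $m_k(i,j)=Ea_{k,i}a_{k,j}$, where $a_{k,i}=0$ for $i>k$. By (4), for $0\le i,j\le k$,
$$m_k(i,j)-m_{k-1}(i,j)=E\alpha_k^2\,m_{k-1}(k-i,k-j)-E\alpha_k\big[m_{k-1}(i,k-j)+m_{k-1}(k-i,j)\big].$$
We sum this identity over $k$.

Let $D_1$ be the maximum of $|m_k(i,j)|$ over $k<p$ and $(i,j)\ne(0,0)$. The entry $m(0,0)=1$ occurs at most once in the sum. So $D_1\le2/n+6pD_1/n$, and $D_1\le3/n$.

Let $D_2$ be the maximum over $1\le i<j$. For such a pair, entries with a zero index or with equal indices occur only for $k=j$ and $k=i+j$. So $D_2\le12D_1/n+6pD_2/n$, and $D_2\le C/n^2$.

For $i=j\ge1$ it follows that
$$m_k(i,i)=m_{k-1}(i,i)+n^{-1}m_{k-1}(k-i,k-i)+\eta_{k,i},\qquad\sum_k|\eta_{k,i}|\le Cn^{-2}.$$
Indeed, $\eta_{k,i}=O(n^{-2})$ for $k\in\{i,2i\}$, and $\eta_{k,i}=O(n^{-3})$ otherwise. Set $b_k(0)=1$ and $b_k(i)=0$ for $i>k$. By Pascal's rule, $b_k(i)$ satisfies the same recursion without the errors. The largest discrepancy $D_3$ thus obeys $D_3\le Cn^{-2}+pD_3/n$. □

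**4. The Bessel profile.** The Gohberg–Semencul formula for the inverse of a Toeplitz matrix gives
$$(T^{-1})_{kk}=h_{p-1}^{-1}\Big[1+\sum_{i=1}^{k-1}\big(a_{p-1,i}^2-a_{p-1,p-i}^2\big)\Big].\tag{15}$$
Under $\Pi_{n,p}$ we have $Er_0^{-1}=1/(n-2)$. The mean of $(1-\alpha_k^2)^{-1}$ is $n/(n-1)$ for odd $k$ and $(n-1)/(n-2)$ for even $k$. Hence $nE_1h_{p-1}^{-1}=e^{p/n}+O(1/n)$.

Weighting by $h_{p-1}^{-1}$ keeps the $\alpha_k$ independent and replaces $n$ by $n-2$ in (5). The laws (5) have means $0$ or $-1/(n+1)$, and second moments $1/(n+2)$ or $1/(n+1)$. Thus Lemma 4 applies both before and after the weighting.

In $b_{p-1}(i)-b_{p-1}(p-i)$ the terms with odd $l$ cancel. The coefficient of $n^{-2j}$ is
$$\binom{i-1}{j-1}\binom{p-i-1}{j}-\binom{i-1}{j}\binom{p-i-1}{j-1}=\binom ij\binom{p-i-1}{j}-\binom{i-1}{j}\binom{p-i}{j},$$
which telescopes in $i$. The weighted mean of the bracket in (15) is therefore
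$$\sum_{j\ge0}\binom{k-1}{j}\binom{p-k}{j}n^{-2j}+O(1/n)=I_0\Big(\frac{2\sqrt{k(p-k)}}n\Big)+O(1/n).$$
So $nE_1(T^{-1})_{kk}=V_k+O(1/n)$, and (6) follows from (14).

With $c=p/n$, termwise integration gives
$$\int_0^cI_0\big(2\sqrt{x(c-x)}\big)\,dx=\sum_{j\ge0}\frac{c^{2j+1}}{(2j+1)!}=\sinh c .$$
Thus $n^{-1}\sum_kV_k=e^c\sinh c+O(c/n)$, which proves (7).

**5. The range $p\le c_1n/\ln n$.** Here $d_{n,p}\le Cn^{-4}$. For any statistic $\xi$,
$$|E_0\xi-E_1\xi|\le\big(2d_{n,p}(E_0\xi^2+E_1\xi^2)\big)^{1/2}.$$
The statistics $n(T^{-1})_{kk}$, $h_k/n$ and $\sum_ia_{k,i}^2$ are bounded by $n\|T^{-1}\|$, $r_0/n$ and $r_0\|T^{-1}\|$, respectively. By Lemma 3 with $q=4$, their $L_2$ norms are at most $Cn$. Hence their means under $E_0$ and $E_1$ differ by $O(1/n)$. This proves the last assertion of Theorem 2.

For Corollary 1, take $p=k+1$. We have $E_1h_k/n=\prod_{j\le k}(1-E_1\alpha_j^2)=e^{-k/n}+O(1/n)$. The recursion for $b_k$ gives $\sum_{i=0}^kb_k(i)=(1+1/n)^k$, and Lemma 4 completes the proof. □

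### 4.3. Proof of Theorem 3

**1. A bound at each frequency.** Put $\nu=n-p$, $\Lambda=n/\nu$ and $z_x=e^{i\omega_x}$. Let $|x|$ be the distance to $0$ in $\mathbb Z_n$. For a complex polynomial $f$ of degree less than $p$, we have $f^*Tf=\sum_xP_x|f(z_x)|^2$. Therefore
$$\operatorname{tr}T^{-1}=\frac1n\sum_xq_x,\qquad q_x=\max\{|f(z_x)|^2:f^*Tf\le1\}.$$

If $g$ has degree less than $\nu$, then $\sum_yz_yg(z_y)f(z_y)=0$. When $g(z_x)=1$ and $x\ne-x$, this gives
$$\sqrt{q_x}\le|g(z_{-x})|\sqrt{q_{-x}}+\Big(\sum_{y\ne\pm x}\frac{|g(z_y)|^2}{P_y}\Big)^{1/2}.$$
When $x=-x$ the first term is absent. Note that $q_x=q_{-x}$. So, if $x=-x$ or $|g(z_{-x})|\le1/2$,
$$q_x\le\min(1/P_x,M_x),\qquad M_x=4\sum_{y\ne\pm x}|g(z_y)|^2/P_y ,\tag{16}$$
and $M_x$ is independent of $P_x$. For $x\ne-x$, integration in $P_x$ yields
$$Eq_x\le2+E\ln(1+M_x),\qquad Eq_x\mathbf 1\{P_x\le t\}\le2E\ln(1+tM_x).\tag{17}$$

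Call $x$ *regular* if $|2x|\ge\Lambda$. For such $x$ take $g(z)=\nu^{-1}\sum_{j<\nu}(z/z_x)^j$. Then $|g(z_y)|\le\min(1,\Lambda/(2|y-x|))$, and (16) applies. Let $M_x'$ be $M_x$ without the at most two terms having $y=-y$. By subadditivity of $t\mapsto t^a$,
$$E(M_x')^a\le C_a\Lambda\quad(1/2<a<1),\qquad E(M_x-M_x')^{1/3}\le C.\tag{18}$$

There are at most $C\Lambda$ other values of $x$. If $x\ne-x$, take $g(z)=(z-\bar z_x)/(z_x-\bar z_x)$. Then $|g|\le n$ on the circle, and (17) gives $Eq_x\le C\ln n$. If $x=-x$, take $g(z)=(1+z/z_x)/2$. Then only exponential variables enter $M_x$, and $Eq_x\le2EM_x^{1/2}\le Cn^{2/3}$. In total, the values that are not regular contribute at most
$$C\big(\nu^{-1}\ln n+n^{-1/3}\big)\tag{19}$$
to $E\operatorname{tr}T^{-1}$.

**2. Proof of (ii).** The quantity (19) is $o(\ln\Lambda)$, because $\ln n=\ln\Lambda+\ln\nu$. For regular $x$, (17) and (18) give $Eq_x\le a^{-1}\ln\Lambda+C_a$. Letting $a\uparrow1$ proves the upper bound.

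The matrix $T$ is a principal submatrix of a circulant with eigenvalues $nP_x$. By interlacing, its $j$th smallest eigenvalue is at most $nP_{(j+\nu)}$, where $P_{(j)}$ denotes the $j$th order statistic. The formula for exponential order statistics gives $EP_{(j)}\le(j+1)/(n-j-1)$ for $j\le n/2$. By Jensen's inequality,
$$E\operatorname{tr}T^{-1}\ge\sum_{\nu<j\le n/2}\frac{n-j-1}{n(j+1)}\ge\ln\Lambda-C .$$

**3. Proof of (i).** Put $Q=T^{-1}$. Since $\|f\|_2^2=n^{-1}\sum_x|f(z_x)|^2$, we have for every $t>0$
$$\|Q\|\le\frac1{nt}+\frac1n\sum_xq_x\mathbf 1\{P_x\le t\}.$$
Now $\Lambda$ is bounded. Using (17)–(19), and letting first $n\to\infty$ and then $t\to0$, we obtain $E\|Q\|\to0$. The same bounds show that $E\operatorname{tr}Q<\infty$.

Recall that $T=\sum w_\omega B_\omega$. For $w\sim\chi^2_s$, integration by parts gives $Ewg(w)=E[sg(w)+2wg'(w)]$. Applying this to each term of $p=\sum w_\omega\operatorname{tr}(QB_\omega)$, we get
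$$p=nE\operatorname{tr}Q-2E\sum_\omega w_\omega\operatorname{tr}(QB_\omega QB_\omega).$$
Here
$$2\operatorname{tr}(QB_\omega QB_\omega)\le2\|B_\omega\|\operatorname{tr}(Q^2B_\omega),\qquad2\|B_\omega\|=p+|\sin p\omega/\sin\omega|.$$

Fix $\eta>0$. The last ratio exceeds $\eta p$ for at most $N_\eta$ atoms, where $N_\eta$ does not depend on $n$. It never exceeds $p$. Also $w_\omega\operatorname{tr}(Q^2B_\omega)\le2\|Q\|$, since $w_\omega B_\omega\preceq T$ and $B_\omega$ has rank at most two. Hence
$$(n-p-\eta p)\,E\operatorname{tr}Q\le p+2pN_\eta E\|Q\| .$$
Let $n\to\infty$ and then $\eta\to0$. □

### 4.4. Proof of Theorem 4

We have $y=X(\beta_1,\dots,\beta_p)'+\delta+\epsilon$, where
$$\delta(t)=\sum_{t\le k\le p}\beta_k\big(u(t-k)-u(t-k+n)\big)+\sum_{k>p}\beta_ku(t-k).$$
Thus
$$E\|\delta\|_2^2\le4\sum_{k\le p}k\beta_k^2+2n\sum_{k>p}\beta_k^2\le4L^2n/p .$$
The vector $\delta$ is Gaussian, so $E\|\delta\|_2^4\le3(E\|\delta\|_2^2)^2$. By Lemma 3, $E\|T^{-1}\|^2\le8/p$. Consequently
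$$E\|T^{-1}X'\delta\|_2^2\le E\big(\|T^{-1}\|\,\|\delta\|_2^2\big)\le CL^2np^{-3/2}\to0 .$$
Without $\delta$, the risk equals the right-hand side of (8), which is uniformly bounded. The triangle inequality in $L_2$ and (6) complete the proof. □
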